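# Slackness Conditions and Density of Strongly Proper Optima in Separable Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balbás, Jiménez and Heras characterized the associated solutions of a multiobjective linear program by slackness conditions when the transformation $T$ of the objectives is bijective. This confines the result to strongly proper optima, which need not exist in infinite dimensions. In separable Banach lattices we only require the kernel of $T$ to avoid a certain countable set. The slackness conditions then hold if and only if the primal point and its slack are increasing limits of strongly proper optima and their slacks, for nearby right-hand sides, with associated dual solutions extending the given one. If the attainable cone is closed and the objectives are bounded below, every extreme efficient value is approximated by such optima, without any constraint qualification. Examples show that the lattice order, the separability and the change of right-hand side cannot be omitted.

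**Keywords**—Multiobjective linear programming, Complementary slackness, Strongly proper optimum, Banach lattice, Density theorem.

## 1. INTRODUCTION

The purpose of this paper is to extend the slackness theorem of Balbás, Jiménez and Heras [1, Theorem 6] beyond the strongly proper optima.

For a linear program with $p$ objectives, the dual variable in [1] consists of a positive transformation $T$ of $\mathbb R^p$ onto $\mathbb R^q$ and an operator $G$. When $q=p$, the primal and dual values agree exactly when two slackness conditions hold. In sequence spaces these conditions split into one equation for each objective and each coordinate. However, the primal point must then minimize $p$ independent weighted sums at once, that is, it must be *strongly proper*. Such points are shown to generate the efficient set when the extreme efficient values are isolated [1, Theorems 3 and 4], and the existence of their dual solutions requires a further qualification. We shall see that changing the objective coefficients in the example of [1] destroys all its strongly proper optima.

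The theory of Isermann [2] and its infinite dimensional version [3] correspond to $q=1$. The later duals of Boţ, Grad and Wanka [4] and of Boţ and Grad [5] also use a single weight. They reach more optima, but their complementarity relation concerns only one weighted sum. The density theorem of Arrow, Barankin and Blackwell [6] likewise produces one weight. Density of optima that can be transformed into ideal points is studied in [7]. In the scalar case, the theorem of Brøndsted and Rockafellar [8] provides multipliers after a small change of the right-hand side.

We prove that, in separable Banach lattices, the case $q=p$ is dense in the other cases. Apart from countably many exceptional directions for $\ker T$, a dual solution satisfying the slackness conditions can be completed to one with $q=p$, once an arbitrarily small part of the primal solution and its slack is removed (Theorem 2). The objectives and the constraint operator are not perturbed. Under a closedness assumption and a lower bound on the objectives, this gives an approximate existence theorem needing neither isolated extreme points nor a constraint qualification (Theorem 3). For $q<p$ the conclusions are approximations, and the examples show that this is unavoidable.

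The proof starts from the familiar fact that slackness passes to smaller nonnegative vectors, known in optimal transport as the restriction property [9, Chapters 4 and 5]. We apply it to the infimum of solutions that belong to different weights.

Section 2 contains this construction. Section 3 proves the main results, together with an exact duality theorem for a dense set of right-hand sides in reflexive sequence spaces with uniformly bounded feasible sets. Section 4 studies the effect of the change of right-hand side, and what remains true for arbitrary cones. Section 5 gives three examples.

## 2. STRONGLY PROPER OPTIMA IN BANACH LATTICES

Unless otherwise stated, $X$ and $Z$ are real Banach lattices. Let $f:X\to\mathbb R^p$ and $g:X\to Z$ be linear and continuous; neither has to be positive. For $z\in Z$ we consider the Pareto minima of

$$(P)_z\qquad \min f(x),\quad x\in F(z)=\{x\in X^+: g(x)\le z\}.$$

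Let $\Pi_q$ be the set of $q\times p$ matrices of rank $q$ with nonnegative entries and no zero column. The dual program of [1] is

$$(D)_z\qquad \max -G(z),\quad TGg+Tf\ge0,\quad TG\ge0,\quad T\in\Pi_q,\quad G\in\mathbb L(Z,\mathbb R^p).$$

Its feasible set does not depend on $z$. A point $x\in F(z)$ is a *$T$-optimum* if $Tf(x)\le Tf(x')$ for all $x'\in F(z)$. It is *strongly proper* if this holds for some $T\in\Pi_p$. Feasible points $x$ and $(T,G)$ are *associated* if $f(x)=-G(z)$. The *slackness conditions* are

$$\text{(i)}\quad TG(g(x)-z)=0,\qquad\qquad\text{(ii)}\quad (TGg+Tf)(x)=0.$$

Let $W=X\times Z$, a Banach lattice with the sum norm, and put $A(x,s)=g(x)+s$. We identify $x\in F(z)$ with the point $\xi=(x,z-g(x))$ of

$$C_z=\{\xi\in W^+:A\xi=z\}.$$

A *price* with *weight* $\alpha$ is a pair $(\alpha,\lambda)\in\mathbb R^p_+\times Z^*$ such that the functional

$$c(x,s)=(\alpha f+\lambda g)(x)+\lambda(s)=\alpha f(x)+\lambda A(x,s)\tag{1}$$

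is nonnegative on $W^+$. The price *supports* $\xi=(x,s)\in W^+$ if $c(\xi)=0$. In that case $x$ minimizes $\alpha f$ over $F(A\xi)$, and the minimum is $-\lambda(A\xi)$.

If $\alpha_1,\dots,\alpha_q$ are the rows of $T\in\Pi_q$, we call the pairs $(\alpha_i,\alpha_iG)$ the *rows of* $(T,G)$. Dual feasibility means that all these rows are prices. Since both terms in the middle of (1) are then nonnegative, (i) and (ii) mean that all the rows support $\xi$.

We shall obtain prices from the convex function

$$v_\alpha(z)=\inf\{\alpha f(x):x\in F(z)\},\qquad\alpha\in\mathbb R^p_+.$$

If $x$ attains this infimum and $-\lambda\in\partial v_\alpha(z)$, then $c$ attains its minimum over the cone $W^+$ at $\xi$. That minimum must be zero, so $(\alpha,\lambda)$ is a price supporting $\xi$.

**THEOREM 1.** *Let $(\alpha_i,\lambda_i)$ be a price supporting $\xi_i\in W^+$, for $i=1,\dots,p$, and suppose that the weights are linearly independent. Let $T$ have rows $\alpha_i$, and define $G$ by $\alpha_iG=\lambda_i$. Then $(T,G)$ is dual feasible with $q=p$. Whenever*

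$$0\le\xi=(x,s)\le\xi_1\wedge\dots\wedge\xi_p,$$

*the point $x$ is a strongly proper $T$-optimum of $(P)_{A\xi}$, associated with $(T,G)$.*

**PROOF.** The matrix $T$ is nonnegative and invertible, and the rows of $(T,G)$ are prices. Their functionals satisfy $0\le c_i(\xi)\le c_i(\xi_i)=0$. Hence $x$ minimizes every $\alpha_if$ over $F(A\xi)$, and $T(f(x)+G(A\xi))=0$. Since $T$ is invertible, $f(x)=-G(A\xi)$. ∎

The infimum could be zero, so the theorem is useful when the points $\xi_i$ are close together. From $0\le\xi-\bigwedge_i\xi_i\le\sum_i|\xi-\xi_i|$, valid when $\xi$ is one of the $\xi_i$, we get

$$\Big\|\xi-\bigwedge_i\xi_i\Big\|\le\sum_i\|\xi-\xi_i\|.\tag{2}$$

## 3. THE DUALITY THEORY

The hypothesis $q=p$ says that $T(d)\ne0$ for every $d\ne0$. Our main result asks this only of countably many vectors.

**THEOREM 2.** *Let $X$ and $Z$ be separable Banach lattices. There is a countable set $\Delta\subset\mathbb R^p\setminus\{0\}$, depending only on $f$ and $g$, with the following property. Let $z\in Z$, $x\in F(z)$ and $1\le q\le p$. Let $(T,G)$ be dual feasible, with $T\in\Pi_q$ and $\Delta\cap\ker T=\emptyset$. Then the following statements are equivalent.*

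*(a) Conditions (i) and (ii) hold.*

*(b) There are points $(x_n,s_n)\in W^+$, increasing and converging in norm to $(x,z-g(x))$, and dual feasible pairs $(T_n,G_n)$ with $T_n\in\Pi_p$, such that:*

- *the first $q$ rows of $(T_n,G_n)$ are the rows of $(T,G)$;*
- *$x_n$ is a strongly proper $T_n$-optimum of $(P)_{z_n}$, associated with $(T_n,G_n)$, where $z_n=g(x_n)+s_n\to z$.*

**PROOF.** Fix a countable base for the topology of $W^+$. For each member $U$ of this base, let $B_U$ be the set of weights of the prices that support some point of $U$. If $B_U$ does not span $\mathbb R^p$, choose $d_U\ne0$ orthogonal to $B_U$. Let $\Delta$ be the set of the chosen vectors.

Assume (a), and put $\xi=(x,z-g(x))$. Given $n$, take a member $U$ of the base that contains $\xi$ and has diameter less than $2^{-n}/p$. The rows $\alpha_1,\dots,\alpha_q$ of $T$ belong to $B_U$. Therefore $B_U$ spans $\mathbb R^p$, for otherwise we would have $T(d_U)=0$.

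Complete these rows to a basis with $\alpha_{q+1},\dots,\alpha_p\in B_U$. For $i>q$, choose a price $(\alpha_i,\lambda_i)$ supporting a point $\xi_i\in U$. For $i\le q$, take $\lambda_i=\alpha_iG$ and $\xi_i=\xi$. Let $(T_n,G_n)$ be the pair given by Theorem 1, and let $\eta_n=\bigwedge_i\xi_i$. By (2),

$$0\le\eta_n\le\xi,\qquad\|\xi-\eta_n\|\le2^{-n}.$$

Now define

$$(x_n,s_n)=\Big(\xi-\sum_{m\ge n}(\xi-\eta_m)\Big)^+.\tag{3}$$

This sequence increases, converges to $\xi$, and satisfies $0\le(x_n,s_n)\le\eta_n$. Theorem 1 gives (b).

Conversely, assume (b). By (1), the equality $f(x_n)=-G_n(z_n)$ shows that every row of $(T_n,G_n)$ supports $(x_n,s_n)$. In particular the rows of $(T,G)$ do so. By continuity they support $\xi$, which is (a). ∎

For $q=p$ the hypothesis on $\ker T$ is automatic and $(T_n,G_n)=(T,G)$. Statement (b) then amounts to $f(x)=-G(z)$, so we recover [1, Theorem 6] for these spaces. For $q<p$ the excluded matrices lie in countably many proper subspaces, which are the same for all $z$.

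We turn to existence. Consider the *attainable cone* and its sections,

$$\Gamma=\{(y,z):y\ge f(x)\text{ for some }x\in F(z)\},\qquad Y(z)=f(F(z))+\mathbb R^p_+.$$

An *extreme efficient value* is the value of a Pareto optimum which is an extreme point of $f(F(z))$. These values are exactly the extreme points of $Y(z)$. Indeed, a convex decomposition of an efficient value in $Y(z)$ can only involve points of $f(F(z))$. Conversely, if $y\in Y(z)$ and $0\ne r\ge0$, then $y+r$ is the midpoint of $y$ and $y+2r$.

**THEOREM 3.** *Let $X$ and $Z$ be separable Banach lattices, and let $f(F(z))$ be nonempty and bounded below. Assume one of the following conditions.*

*(H1) The cone $\Gamma$ is closed.*

*(H2) The set $Y(z)$ is closed, and $z-g(\bar x)\in\operatorname{int}Z^+$ for some $\bar x\in X^+$.*

*Then, for every extreme efficient value $y$ of $(P)_z$, there are $z_n\to z$ and strongly proper optima $x_n$ of $(P)_{z_n}$, each having an associated dual solution with $q=p$, such that $f(x_n)\to y$. Every efficient value of $(P)_z$ is a convex combination of at most $p$ such limits.*

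**PROOF.** In both cases $Y(z)$ is closed. Fix $\varepsilon>0$.

*Step 1: choice of a weight.* By Straszewicz's theorem, the exposed points of a closed convex subset of $\mathbb R^p$ are dense in its extreme points [10, Theorem 18.6]. Hence some $y'$ with $|y'-y|<\varepsilon$ is the unique minimizer over $Y(z)$ of a functional $\alpha_0$, necessarily nonnegative.

For $\delta>0$ and $\beta\in[1,2]^p$, the strictly positive weight $\alpha=\alpha_0+\delta\beta$ attains its minimum over $Y(z)$. Every minimizer $u$ satisfies

$$0\le\alpha_0(u-y')\le\delta\beta(y'-u).$$

Thus $\beta u\le\beta y'$, and these minimizers lie in a bounded set independent of $\delta$ and $\beta$. As $\delta\to0$, their only possible cluster point is $y'$. We can therefore fix $\delta$ so that all of them satisfy $|u-y|<\varepsilon$. Countably many hyperplanes do not cover a cube, so we can fix $\beta$ with $\alpha d\ne0$ for all $d\in\Delta$.

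*Step 2: choice of a price.* We claim that there is $z'$ such that $\|z'-z\|<\varepsilon$, $\partial v_\alpha(z')\ne\emptyset$, and $\alpha$ has minimizers over $Y(z')$, all at distance less than $\varepsilon$ from $y$.

Under (H2), $v_\alpha$ is finite at $z$ and bounded above near $z$. It is therefore subdifferentiable there, and we take $z'=z$.

Under (H1) we first observe that

$$(u_k,z_k)\in\Gamma,\quad\sup_k\|z_k\|<\infty,\quad\sup_k\alpha u_k<\infty\quad\Longrightarrow\quad\sup_k|u_k|<\infty.\tag{4}$$

Otherwise, dividing by $|u_k|$ and passing to a subsequence gives $(r,0)\in\Gamma$ with $|r|=1$ and $\alpha r\le0$. Then $y+tr\in Y(z)$ for all $t>0$. The lower bound forces $r\ge0$, which contradicts the strict positivity of $\alpha$.

By (4) and the closedness of $\Gamma$, the function $v_\alpha$ is proper and lower semicontinuous, and its defining infimum is attained throughout its domain. We use the theorem of Brøndsted and Rockafellar [8] in this form: if a proper lower semicontinuous convex function $v$ on a Banach space is finite at $z$, there are $z_k\to z$ with $v(z_k)\to v(z)$ and $\partial v(z_k)\ne\emptyset$. Apply it to $v_\alpha$. By (4), the minimizers of $\alpha$ over the sets $Y(z_k)$ are bounded, and their cluster points minimize $\alpha$ over $Y(z)$. The claim follows with $z'=z_k$ for large $k$.

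*Step 3: completion of the price.* Let $x'$ minimize $\alpha f$ over $F(z')$, let $-\lambda\in\partial v_\alpha(z')$, and choose $G$ with $\alpha G=\lambda$. Then $x'$ and $(\alpha,G)$ satisfy Theorem 2(a) with $q=1$. Statement (b) provides associated solutions with $q=p$ whose value and right-hand side are within $\varepsilon$ of $y$ and $z$. This proves the first assertion.

Finally, $Y(z)$ contains no line and has recession cone $\mathbb R^p_+$. Each of its points is thus a convex combination of extreme points plus a vector $r\ge0$ [10, Theorem 18.5]. For an efficient value we have $r=0$, and the extreme points involved lie in a supporting hyperplane. Carathéodory's theorem reduces their number to at most $p$. ∎

Condition (H1) needs no interior points. By weak compactness it holds whenever $X$ is reflexive and there is a constant $\kappa$ such that

$$\|x\|\le\kappa\|z\|\qquad\text{for all }z\in Z,\ x\in F(z).\tag{5}$$

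The example in [1] satisfies (5).

We now apply the theory to the spaces used in [1]. Let $X$ and $Z$ be separable spaces $L_r(\mu)$, with $\mu$ $\sigma$-finite and $1\le r<\infty$; this includes $l_r(\mu)$. The operators $G_n$ and $H_n=G_ng+f$ of Theorem 2 are represented by $\mathbb R^p$-valued functions. We have $T_nG_n\ge0$ and $T_nG_n(s_n)=0$, and $T_n$ is invertible. Hence $G_n$ vanishes almost everywhere on $\{s_n>0\}$. Likewise $H_n$ vanishes almost everywhere on $\{x_n>0\}$. It follows that the *original* solution satisfies

$$(g(x)-z)(\omega)\,G_n(\omega)=0,\qquad x(\omega)\,H_n(\omega)=0\tag{6}$$

outside sets that decrease to a null set. These are the coordinatewise equations of [1]. In $l_r(\mu)$, any prescribed finite family of them holds for all large $n$.

In Theorem 3 the perturbation depends on $y$. In reflexive sequence spaces satisfying (5), there are nearby right-hand sides at which the theory is exact for all objectives at once.

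**THEOREM 4.** *Let $X$ and $Z$ be spaces of the form $l_r(\mu)$ with $1<r<\infty$, and assume (5). There is a dense subset of $\{z:F(z)\ne\emptyset\}$, depending only on $g$, whose points $z'$ have the following property. The set $F(z')$ is a polytope and, for every $p$ and $f$, each Pareto optimum of $(P)_{z'}$ with an extreme value is strongly proper and has an associated dual solution with $q=p$.*

**PROOF.** By (5), $\|\xi\|\le\kappa_1\|A\xi\|$ on $W^+$ for some $\kappa_1$. Fix $z$ with $C_z\ne\emptyset$; the set $C_z$ is weakly compact. Enumerate the coordinates of $W$, and let $Q_n$ replace the first $n$ of them by zero.

We first show that $\sup_{\xi\in C_z}\|Q_n\xi\|\to0$. Otherwise there are $\delta>0$, $n_j\to\infty$ and $\xi_j\in C_z$ with $\|Q_{n_j}\xi_j\|\ge\delta$ and $\xi_j\to\xi\in C_z$ weakly. For fixed $m$,

$$AQ_m\xi_j=z-A(I-Q_m)\xi_j\longrightarrow AQ_m\xi$$

in norm. Hence $\delta\le\limsup_j\|Q_m\xi_j\|\le\kappa_1\|AQ_m\xi\|$, which is false for large $m$.

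Given $n$, take $\varphi\in W^*$ vanishing on the first $n$ unit vectors and strictly positive on the others. Let $\bar\xi$ maximize $\varphi$ over $C_z$, and put $z'=z-AQ_n\bar\xi$. This point is arbitrarily close to $z$ when $n$ is large, and $(I-Q_n)\bar\xi\in C_{z'}$. If $\xi\in C_{z'}$, then $\xi+Q_n\bar\xi\in C_z$, so maximality gives $\varphi(\xi)=0$. Thus $C_{z'}$ is a polytope in the first $n$ coordinates, and its projection $F(z')$ is a polytope.

Let $S$ be the union of the supports of the points of $C_{z'}$, and choose $\xi^0\in C_{z'}$ with support $S$. Let $Q$ replace the coordinates in $S$ by zero. We claim that, for some $\kappa_2$,

$$\|Qd\|\le\kappa_2\|Ad\|\qquad\text{whenever }d\in W,\ Qd\ge0.\tag{7}$$

Suppose instead that $Qd_j\ge0$, $\|Qd_j\|=1$ and $Ad_j\to0$. The vectors $A(I-Q)d_j$ are bounded. After subtracting elements of $\mathbb R^S\cap\ker A$, we may therefore assume that $(d_j)$ is bounded, and then that it converges weakly to some $d$. We have $Ad=0$ and $Qd\ge0$, so $\xi^0+td\in C_{z'}$ for small $t>0$. Hence $Qd=0$. It follows that $A(I-Q)d_j\to Ad=0$ in norm, and so $AQd_j\to0$. This contradicts $1\le\kappa_1\|AQd_j\|$.

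Hoffman's theorem [11] bounds the distance to the solution set of a consistent finite linear system by a multiple of the residual. For $\xi\in W^+$, apply (7) to $\xi-\xi^0$ and Hoffman's bound to $(I-Q)\xi\in\mathbb R^S_+$. We obtain a constant $\kappa_3$ with

$$\operatorname{dist}(\xi,C_{z'})\le\kappa_3\|A\xi-z'\|\qquad(\xi\in W^+).$$

Consequently $v_\alpha(z'')\ge v_\alpha(z')-\kappa_3\|\alpha f\|\,\|z''-z'\|$ for all $z''$. By separation, $\partial v_\alpha(z')\ne\emptyset$ for every $\alpha\ge0$.

An extreme efficient value $f(x)$ is a vertex of the polyhedron $Y(z')$, so it minimizes $p$ independent nonnegative weights. Each of them is the weight of a price supporting $(x,z'-g(x))$. Theorem 1 completes the proof. ∎

Theorem 4 does not assert that $Y(z')$ is close to $Y(z)$, so it does not replace Theorem 3.

## 4. SENSITIVITY ANALYSIS

Suppose that $x\in F(z)$ is associated with $(T,G)$ and $q=p$. Theorem 1 shows that

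$$(Gg+f)(u)=0\quad(0\le u\le x),\qquad G(k)=0\quad(0\le k\le z-g(x)).\tag{8}$$

For any dual feasible pair, (8) has an exact interpretation in terms of sensitivity. Let $(x',s')\in W^+$ be dominated by a multiple of $(x,z-g(x))$, and let $z'=g(x')+s'$. Then $x'$ is a $T$-optimum of $(P)_{z'}$, and

$$f(x')-f(x)=-G(z'-z).$$

The operators $G_n$ of Theorem 2 therefore measure sensitivity exactly along these changes. That theorem gives no bound on their norms, so it does not determine their dual values at the original $z$. For almost every weight these values can be made to converge to the primal value.

**THEOREM 5.** *Let $X$ be a separable Banach lattice and $Z$ any Banach lattice. Fix $z$ with $f(F(z))$ nonempty and bounded below. For Lebesgue almost every strictly positive $\alpha$ the following holds. If $x\in F(z)$ and a dual feasible pair $(\alpha,G)$ satisfy (i) and (ii), there are sequences as in Theorem 2(b) which also satisfy $-G_n(z)\to f(x)$.*

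**PROOF.** The set $C_z$ is separable. For $U$ in a countable base of $C_z$, define $B_U$ as before. By Lebesgue's density theorem, applied to the closure of $B_U$, all $\alpha\in B_U$ outside a null set satisfy

$$\operatorname{dist}(\beta,B_U)=o(|\beta-\alpha|)\qquad(\beta\to\alpha).$$

Discard these countably many null sets. Discard also the null set of strictly positive weights at which the finite concave function $\psi(\beta)=v_\beta(z)$ is not differentiable.

Let $\alpha$ be a remaining weight, and let $x$ and $G$ be as in the statement. Then $\nabla\psi(\alpha)=f(x)$. Given $n$, choose $U$ containing $\xi=(x,z-g(x))$, with diameter less than $2^{-n}/p$; thus $\alpha\in B_U$. Complete $\alpha$ to a basis $\alpha,b_2,\dots,b_p$, and choose

$$\beta_i(t)=\alpha+tb_i+o(t)\in B_U\qquad(t\downarrow0).$$

For each $i$ take a price with weight $\beta_i(t)$ supporting a point of $U$. For small $t$, Theorem 1 applies to these prices and $(\alpha,\alpha G)$, and gives a pair $(T^t,G^t)$.

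Put $e_t=-G^t(z)-f(x)$. All the supported points belong to $C_z$, so

$$\alpha e_t=0,\qquad\beta_i(t)e_t=\psi(\beta_i(t))-\beta_i(t)f(x)=o(t).$$

The matrix with rows $\alpha$ and $(\beta_i(t)-\alpha)/t$ tends to an invertible matrix, and its product with $e_t$ tends to zero. Hence $e_t\to0$. Take $(T_n,G_n)=(T^t,G^t)$ with $|e_t|<1/n$, and finish with (2) and (3). ∎

For the general ordered spaces of [1], the value $q=p$ cannot always be reached (Example 2). Conditions (8) can still be obtained. The proof uses successive multipliers, as in the lexicographic duality of Martínez-Legaz [12].

**THEOREM 6.** *Let $X$ and $Z$ be Banach spaces ordered by arbitrary closed convex pointed cones. Suppose that $\Gamma$ is closed and $f(F(z))$ is bounded below. Let $y$ be an extreme efficient value and $\varepsilon>0$. Then there are $z'$ and associated solutions $x'$ and $(\alpha,G)$ of $(P)_{z'}$ and $(D)_{z'}$, with $q=1$, such that $\|z'-z\|<\varepsilon$, $|f(x')-y|<\varepsilon$, and (8) holds for $x'$ and $z'$.*

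**PROOF.** Steps 1 and 2 in the proof of Theorem 3 remain valid if the condition involving $\Delta$ is omitted. They give a strictly positive weight $\alpha=\alpha_1$, a point $z_1$, and $-\lambda_1\in\partial v_\alpha(z_1)$. The functional $\alpha_1u+\lambda_1(w)$ is nonnegative for $(u,w)\in\Gamma$. Let $\Gamma_1$ be its zero set in $\Gamma$.

The section of $\Gamma_1$ over $z_1$ consists of the minimizers of $\alpha$ over $Y(z_1)$. By (4), $u$ remains bounded on $\Gamma_1$ when $w$ does. Since $\Gamma_1$ is closed, $z_1$ has an open neighbourhood $V$ such that $\|w-z\|<\varepsilon$ and $|u-y|<\varepsilon$ whenever $(u,w)\in\Gamma_1$ and $w\in V$.

Complete $\alpha_1$ to a basis $\alpha_1,\dots,\alpha_p$. Suppose that $\Gamma_{i-1}\subset\Gamma_1$ is a closed convex cone with a point over $V$. The function

$$w\longmapsto\min\{\alpha_iu:(u,w)\in\Gamma_{i-1}\}$$

is proper, convex and lower semicontinuous. By [8] it has a subgradient $-\lambda_i$ at a point of $V$. Hence $\alpha_iu+\lambda_i(w)$ is nonnegative on $\Gamma_{i-1}$, and its zero set $\Gamma_i$ in $\Gamma_{i-1}$ again has a point over $V$.

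Define $G$ by $\alpha_iG=\lambda_i$. Then $(\alpha,G)$ is dual feasible and $u=-G(w)$ on $\Gamma_p$. Take $(y',z')\in\Gamma_p$ with $z'\in V$. Since $y'$ minimizes the strictly positive weight $\alpha$ over $Y(z')$, we have $y'=f(x')$ for some $x'\in F(z')$.

Let $0\le(x'',s'')\le(x',z'-g(x'))$. The point $(f(x''),A(x'',s''))$ and its difference from $(y',z')$ are two points of $\Gamma$ whose sum lies in $\Gamma_p$. By induction on $i$, both lie in every $\Gamma_i$. Hence $(Gg+f)(x'')+G(s'')=0$, which gives (8). ∎

## 5. EXAMPLES

In all three examples $p=2$, and weights are written $(1-\tau,\tau)$. A point is strongly proper exactly when it minimizes the weighted objective for a nondegenerate interval of values of $\tau$.

**Example 1.** We change the objective coefficients in the example of [1]. Let $\mu(k)=e^{-k}$, let $(t_k)$ be dense in $(0,1)$, and consider, for $u,v,z\in l_r(\mu)$,

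$$\min\ -\Big(\sum_kt_ku_ke^{-k},\ \sum_k(1-t_k)v_ke^{-k}\Big),\qquad u_k+v_k\le z_k,\quad u_k,v_k\ge0.$$

For $0<\tau<1$, the minimizers satisfy $u_k=z_k$ if $t_k>\tau$, and $v_k=z_k$ if $t_k<\tau$. If $t_k=\tau$, any division of $z_k$ is optimal. A point that is optimal throughout an open interval $J$ therefore forces $z_k=0$ whenever $t_k\in J$.

Thus there is no strongly proper optimum if all $z_k>0$. For $1<r<\infty$ these right-hand sides form a dense $G_\delta$ subset of the feasible ones, and (5) holds. So the right-hand side must be allowed to change in Theorems 2–4, even when it is generic.

The set $\Delta$ cannot be finite here. If $\tau=t_k$ and $z_k>0$, take a minimizer with $u_k,v_k>0$. It is supported by the price with

$$\lambda(w)=\sum_j\max\{(1-\tau)t_j,\ \tau(1-t_j)\}\,w_je^{-j}.$$

Every nearby point also has $u_k,v_k>0$, and so is optimal for no other $\tau\in(0,1)$. Hence (b) fails for each of the weights $(1-t_k,t_k)$.

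Now take $u,v,z\in l_\infty$ and $z=(1,1,\dots)$. Condition (H2) holds, since $F(z)$ is compact in the product topology and $f$ is continuous on it. Yet no right-hand side at distance less than $1$ from $z$ has a strongly proper optimum. Separability therefore cannot be omitted from Theorems 2 and 3.

**Example 2.** Let $X=\mathbb R^3$ be ordered by the cone $x_3\ge(x_1^2+x_2^2)^{1/2}$, and take $Z=\mathbb R$, $g(x)=x_3$ and $f(x)=(x_1,x_2)$. For $z>0$ both (H1) and (H2) hold. But $f(F(z))$ is a disc, so there is no strongly proper optimum. Theorems 2 and 3 thus fail without the lattice order.

**Example 3.** We show that, without (5), no single perturbation need serve two different weights. Let $Z=l_2$, with unit vectors $e_k$, and put

$$m_k=2^{-k},\qquad\ell(z)=\sum_km_kz_k,\qquad|z|_m=\sum_km_k|z_k|.$$

Choose a sequence $(t_k,t'_k,j_k)$ dense in $(0,1/8)^2\times\mathbb N$, and define $(Kz)_k=2^{-k-1}m_{j_k}z_{j_k}$. The operator $K$ has norm at most $1/2$, both for the norm of $l_2$ and for $|\cdot|_m$. Hence $R=(I+K)^{-1}$ and $R^{-1}$ have norm at most $2$ in both senses.

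Let $X=(l_2)^8$, so that there are eight nonnegative variables for each $k$.

- Each of the columns $e_k$ and $-e_k$ occurs twice in $g$, with weighted unit costs $2\tau m_k$ and $(\tau+t_k)m_k$.
- Each of the columns $Re_k$ and $-Re_k$ occurs twice in $g$, with weighted unit costs $2(1-\tau)m_k$ and $(1-\tau+t'_k)m_k$.

These costs are affine in $\tau$, so their values at $\tau=0$ and $\tau=1$ define two objectives. Subtract $\ell(g(x))$ from both. Up to the constant $-\ell(z)$, this charges $m_k$ for each unit of slack in coordinate $k$. The optimal weighted value is $N_\tau(z)-\ell(z)$, where

$$N_\tau(z)=\begin{cases}\sum_km_k\min\{2\tau,\ \tau+t_k\}\,|z_k|,&0<\tau<1/8,\\[4pt]\sum_km_k\min\{2(1-\tau),\ 1-\tau+t'_k\}\,|(z+Kz)_k|,&7/8<\tau<1.\end{cases}$$

Indeed, the bounds on $R$ and $R^{-1}$ show that every column, including the slack columns, costs at least its $N_\tau$-norm. The triangle inequality gives the lower bound. It is attained with the first group of columns in the first range, and with the second group in the second range. The value is continuous in $z$, so supporting prices exist. Theorem 2 thus applies to all but countably many $\tau$ in either range.

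Suppose that some $z$ has strongly proper optima for weights in both ranges. Then the concave function $\tau\mapsto N_\tau(z)$ is affine on an interval in each range. Hence there are nonempty open intervals $J,J'\subset(0,1/8)$ such that

$$z_k=0\quad(t_k\in J),\qquad(z+Kz)_k=0\quad(t'_k\in J').$$

It follows that $z_{j_k}=0$ whenever $(t_k,t'_k)\in J\times J'$, and by density $z=0$. So, near any $z\ne0$, strongly proper optima can be produced in either range of weights, but never in both for the same right-hand side.
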